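# The Minimal Order of Continuous Online Observers for Detectable Switched Differential Algebraic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states an observer for a switched linear differential-algebraic equation (DAE) needs when the switching times become known only as they occur. Measurements are exact. Observers may be nonlinear, but their memory must be updated continuously, and their order is the topological dimension of that memory. For state dimension $n\ge2$, an observer of order $n^2+3n$ converges for every detectable switching signal, and there is a system with six modes for which order $n^2$ is necessary. This is asymptotically twice the order of the Kalman filter. For switched ordinary differential equations the worst-case order is $n^2/2+O(n)$. For a fixed mode sequence without singular switching times it is exactly $\lfloor (n+1)^2/4\rfloor$. The last value is attained by a uniformly observable system with periodic mode sequence and jittering durations, on which every continuous observer of smaller order has an exponentially diverging run.

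## 1. Introduction

A detectable linear time-invariant system with $n$ states has an observer with at most $n$ states (Luenberger, 1971). This article asks what replaces that statement for switched linear differential-algebraic equations (DAEs).

In a switched system no single mode needs to be detectable, so an observer has to combine information from several modes. Designs of this kind were given by Tanwani et al. (2013) for ordinary differential equations (ODEs) with jumps, and by Tanwani and Trenn (2017) for determinable switched DAEs. Tanwani and Trenn (2019) treated the detectable case. They assume a uniform, interval-wise form of detectability and a switching signal that is known in advance. Their observer moves local estimates backward and forward in time, using matrices that depend on all durations in a detectability interval.

If the durations are only measured online, such matrices cannot be tabulated beforehand. Whatever the observer needs to know about past switching times becomes part of its state. The standard remedy is a Riccati equation, which leads to the order $n(n+3)/2$ of the Kalman filter. That filter converges for bounded, uniformly detectable systems (Anderson and Moore, 1981). Observers with quadratically many states also exist for ODEs that are merely observable on one interval (Wang et al., 2023; see also arXiv:2612.43248). Under spectral assumptions the Riccati equation can be reduced in size (Tranninger et al., 2021).

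These results give upper bounds. The theory of minimal observer order concerns time-invariant systems; see Fernando (2026) for a recent account. The closest published lower bounds that we know come from streaming linear regression, where quadratically many *bits* are needed for fast convergence (Sharan et al., 2019; OpenAI, 2026). They do not bound the number of continuous states of an observer.

We determine the worst-case order in three situations. Throughout, measurements are exact and the observer's memory is updated continuously.

| System | Convergence required for | Necessary (worst case) | Sufficient |
|---|---|---|---|
| switched DAE | all detectable signals | $n^2$ | $n^2+3n$ |
| switched ODE | all detectable signals | $n(n+1)/2$ | $n(n+5)/2$ |
| switched DAE or ODE | a class of detectable signals with one mode sequence and no singular times | $\lfloor (n+1)^2/4\rfloor$ | $\lfloor (n+1)^2/4\rfloor$ |

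In particular, detectability alone suffices for state estimation, without uniformity or advance knowledge of the switching signal. For $n\ge4$, however, the order of the Kalman filter is in general too small for this task. The following example shows why the three rows differ.

**Example 1.** Consider three modes in the plane:

- a rotation $\dot x_1=-x_2$, $\dot x_2=x_1$, $y=0$;
- a sensor $\dot x=0$, $y=x_2$;
- a constraint $\dot x_1=0$, $0=x_2$, $y=0$.

Let $\tau$ be the duration of the rotation. After the sequence sensor, rotation, sensor, the set of states compatible with the data is a point. At the singular durations $\tau\in\pi\mathbb Z$ it *grows* to a line, as the kernel of a continuous matrix function can. After the sequence constraint, rotation, constraint, the set is a line. At $\tau\in\pi/2+\pi\mathbb Z$ it *shrinks* to a point, as the image of a continuous matrix function can.

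Without singular durations an observer only has to store an affine subspace. Switched ODEs have singularities of the first kind, and a continuous observer is then forced to remember a whole flag of subspaces. Switched DAEs have both kinds, and we will see that two independent flags must be remembered.

Section 2 recalls the system class. Section 3 defines observers and their order and states the main theorem. The observers are constructed in Section 4. Section 5 proves the first two lower bounds and Section 6 the third. Two topological lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Switched DAEs and local data

We consider

$$
E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u, \tag{1}
$$

with state dimension $n$ and regular matrix pairs. The switching times $0=t_0<t_1<\dots$ tend to infinity, and $\tau_k:=t_{k+1}-t_k$. Consecutive modes may have the same matrices. If all matrices $E$ are the identity, then (1) is a switched ODE. Solutions are piecewise-smooth distributions (Trenn, 2009), and $x(0^-)\in\mathbb R^n$ is arbitrary. Norms are Euclidean, and $\mathbf e_1,\dots,\mathbf e_n$ are the unit vectors.

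We need the following facts (Tanwani and Trenn, 2019, Section 4.1 and Appendices). Put $x_k:=x(t_k^-)$. On $[t_k,t_{k+1})$ the solution is the sum of a free and a forced response.

- The free response at time $t_k+s$, $s>0$, is $F_k(s)x_k$. Here $F_k(s)=e^{A_k^{\rm diff}s}\Pi_k$, where $\Pi_k$ is the consistency projector and $A_k^{\rm diff}$ the flow matrix of the active mode.
- The forced response $v_k(s)$ is determined by the input on this interval.
- The free part of the output, including its Dirac impulses, determines and is determined by $z_k=H_kx_k$. The matrix $H_k$ depends only on the active mode, and its kernel is the local unobservable space.

With $F_k:=F_k(\tau_k)$ and $v_k:=v_k(\tau_k^-)$ we thus have

$$
x_{k+1}=F_kx_k+v_k,\qquad z_k=H_kx_k. \tag{2}
$$

Write $\Phi_k:=F_{k-1}\cdots F_0$. A *history* consists of the modes, durations, inputs and outputs of a solution on $[0,t_k)$. The values of $x_k$ compatible with a history form an affine subspace $\mathcal V_k$, given by

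$$
\mathcal V_0=\mathbb R^n,\qquad \mathcal V_{k+1}=F_k\{x\in\mathcal V_k: H_kx=z_k\}+v_k. \tag{3}
$$

Its direction $V_k$ consists of the values at $t_k^-$ of the solutions with $u=0$ and $y=0$ on $[0,t_k)$.

### 2.2. Dimension

A metric space $M$ has (covering) dimension at most $N$ if every finite open cover has a finite open refinement in which no point lies in more than $N+1$ sets. Closed subsets inherit this bound. For manifolds and semialgebraic sets this is the usual dimension.

We use Lebesgue's covering theorem: if no member of a finite open cover of a $D$-dimensional box meets two opposite faces, then some point lies in $D+1$ members (Hurewicz and Wallman, 1941).

## 3. Detectability and Observer Notions

**Definition 2.** A switching signal is *detectable* for (1) if every solution with $u=0$ and $y=0$ satisfies $x(t^+)\to0$ as $t\to\infty$.

The initial values of these solutions form the subspace $\mathcal N:=\bigcap_k\ker H_k\Phi_k$. By linearity the convergence is uniform on bounded subsets of $\mathcal N$. Definition 2 is therefore equivalent to the $\mathcal{KL}$ formulation of Tanwani and Trenn (2019).

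**Definition 3.** An *online observer* has a memory $m_k$ at time $t_k$, with $m_0$ fixed. The memory lies in a metric space, which may depend on the modes seen so far.

1. The value $m_{k+1}$ is a function of $m_k$, of $\tau_k$, and of the signals $u(t_k+\cdot)$, $y(t_k+\cdot)$ on $[0,\tau_k)$.
2. The estimate $\hat x(t_k+s)$, $0<s<\tau_k$, is a function of $m_k$, of $s$, and of these signals on $[0,s)$. It is piecewise continuous in time, with one-sided limits.

Both functions may depend on the past and present modes. The observer has *order* at most $N$ if all its memory spaces have dimension at most $N$. It is *continuous* if, for inputs that are constant on $[t_k,t_{k+1})$, the update $(m_k,\tau_k,u,z_k)\mapsto m_{k+1}$ is continuous on the arguments that can occur. It *converges* for $\sigma$ if $\hat x(t^+)-x(t^+)\to0$ for every solution of (1).

Only what is carried across a switch is counted. The mode sequence is free, and so is all computation within one interval. No linearity, Lipschitz bound or convergence rate is required. Access to absolute time costs at most one more state. Some regularity is indispensable, since a discontinuous update can encode a whole history in one real number.

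If an observer converges for $\sigma$, then $\sigma$ is detectable, because all solutions with $u=0$ and $y=0$ receive the same estimate as the zero solution.

**Definition 4.** A class of switching signals is *nonsingular* if its members have the same mode sequence and, for each $k$, the dimensions of $V_k$ and of $V_k\cap\ker H_k$ are the same for all members.

**Theorem 5.** *Let $n\ge2$ and $\nu:=\lfloor (n+1)^2/4\rfloor$.*

*(a) Every switched DAE (1) has a continuous online observer of order at most $n^2+3n$ that converges for all detectable signals. There is a switched DAE with six modes for which every continuous online observer with this property has order at least $n^2$.*

*(b) Every switched ODE has such an observer of order at most $n(n+5)/2$. There is a switched ODE with five modes for which every such observer has order at least $n(n+1)/2$.*

*(c) For every nonsingular class of detectable signals of (1), some continuous online observer of order at most $\nu$ converges on the whole class. The five-mode system of (b) has a nonsingular class with periodic mode sequence and durations in compact intervals, whose signals are observable on any $n$ consecutive periods, with the following property. Every continuous online observer of order less than $\nu$ has a run in this class with $u=0$ and $|x(0^-)|=1$ whose error after $j$ periods is at least $2^j$, for all $j\ge1$.*

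*The systems in the lower bounds have a scalar output, and only signals with $\tau_k\ge1$ for all $k$ are used.*

## 4. Observer Design

We now prove the upper bounds. Put

$$
\gamma_k(s):=2\max\{1,\|\Pi_k\|\}\,e^{s\|A_k^{\rm diff}\|},\qquad \gamma_k:=\gamma_k(\tau_k),
$$

so that $\gamma_k(s)\ge2$ and $\|F_k(s)\|\le\gamma_k(s)/2$. We state each observer at the switching times. The estimate at $t_k+s$ is obtained by evaluating the same update with $s$ in place of $\tau_k$.

### 4.1. Switched DAEs

We estimate the initial value and propagate the result forward, as do Tanwani and Trenn (2019) on each interval and Wang et al. (2023) for ODEs. The memory $(\Phi_k,G_k,\xi_k,p_k)$ starts at $(I,0,0,0)$ and is updated by

$$
\begin{aligned}
\Phi_{k+1}&=F_k\Phi_k, & G_{k+1}&=\gamma_k\,(G_k+\Phi_k^\top H_k^\top H_k\Phi_k),\\
p_{k+1}&=F_kp_k+v_k, & \xi_{k+1}&=\gamma_k\,(\xi_k+\Phi_k^\top H_k^\top(z_k-H_kp_k)).
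\end{aligned} \tag{4}
$$

The estimate is $\hat x_k=\Phi_k(I+G_k)^{-1}\xi_k+p_k$.

**Proposition 6.** *The observer (4) converges for every detectable signal, and it has a continuous realization of order at most $n^2+3n$.*

**Proof.** By induction, $x_k=\Phi_kx_0+p_k$ and $\xi_k=G_kx_0$. Hence

$$
x_k-\hat x_k=\Phi_k(I+G_k)^{-1}x_0 .
$$

The subspaces $\ker G_k$ decrease, so they equal $\mathcal N$ from some index $k_0$ on. If $x_0\in\mathcal N$, the error is a solution with zero input and output, and it tends to zero.

If $0\neq x_0\perp\mathcal N$ and $k\ge k_0$, the error is at most $\|\Phi_k\||x_0|/\mu_k$, where $\mu_k>0$ is the least eigenvalue of $G_k$ on $\mathcal N^\perp$. Every update, complete or partial, at least halves $\|\Phi_k\|/\mu_k$. Convergence follows by linearity.

The orthogonal group acts on the memory by

$$
(\Phi,G,\xi,p)\mapsto(\Phi R,\,R^\top GR,\,R^\top\xi,\,p).
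$$

The update commutes with this action and the estimate is invariant. Both therefore descend to continuous maps on the orbit space.

Finitely many invariant polynomials embed the orbit space of a compact linear group as a semialgebraic set (Procesi and Schwarz, 1985). Every orbit contains a point with diagonal $G$. The orbit space is thus a polynomial image of a semialgebraic set of dimension $n^2+3n$, and its dimension is at most this number. ∎

If $p_0$ is an arbitrary initial guess, the same proof applies with $x_0-p_0$ in place of $x_0$. The error is then linear in the initial error, so for each detectable signal it satisfies a $\mathcal{KL}$ estimate.

### 4.2. Switched ODEs

Now $F_k$ is invertible and $\|F_k^{-1}\|\le\gamma_k/2$, so we can use an information filter. The memory $(\Omega_k,\xi_k,\hat x_k)$, with $\Omega_k$ symmetric, starts at zero. With

$$
\bar\Omega_k:=\gamma_k^2(\Omega_k+H_k^\top H_k),\qquad \bar\xi_k:=\gamma_k^2(\xi_k+H_k^\top z_k),
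$$

the update is

$$
\begin{aligned}
\Omega_{k+1}&=F_k^{-\top}\bar\Omega_kF_k^{-1},\qquad \xi_{k+1}=F_k^{-\top}\bar\xi_k+\Omega_{k+1}v_k,\\
\hat x_{k+1}&=F_k(I+\bar\Omega_k)^{-1}(\hat x_k+\bar\xi_k)+v_k.
\end{aligned} \tag{5}
$$

This observer is continuous and has order at most $n(n+5)/2$.

**Proposition 7.** *For a switched ODE, the observer (5) converges for every detectable signal.*

**Proof.** By induction, $\xi_k=\Omega_kx_k$ and $\ker\Omega_k=V_k$. The error $e_k=\hat x_k-x_k$ therefore satisfies $e_{k+1}=F_k(I+\bar\Omega_k)^{-1}e_k$.

For large $k$ we have $\ker\Omega_k=\ker\bar\Omega_k=\Phi_k\mathcal N$. From then on the least positive eigenvalue of $\Omega_k$, if there is one, grows at each step by a factor of at least $\gamma_k^2/\|F_k\|^2\ge4$. So it is eventually at least one.

For such $k$ write $e_k=\Phi_kw_k+d_k$ with $w_k\in\mathcal N$ and $d_k\perp\Phi_k\mathcal N$. Then

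$$
e_{k+1}=\Phi_{k+1}w_k+\rho_k,\qquad |\rho_k|\le\frac{|d_k|}{2\gamma_k}. \tag{6}
$$

Consequently $|d_{k+1}|\le|\rho_k|\le|d_k|/4$. Moreover, both $|w_{k+1}-w_k|$ and $\|\Phi_{k+1}^{-1}\||d_{k+1}|$ are bounded by

$$
\|\Phi_{k+1}^{-1}\||\rho_k|\le\tfrac14\|\Phi_k^{-1}\||d_k|.
$$

Thus $d_k\to0$ and $(w_k)$ is bounded. Relation (6) also holds for partial updates. Its first term tends to zero by detectability, and so does its second. ∎

### 4.3. Nonsingular classes

**Proposition 8.** *Every nonsingular class of detectable signals admits a convergent continuous online observer of order at most $\nu$.*

**Proof.** The numbers $\dim V_k$ do not depend on the signal and do not increase. Let $k_0$ be an index from which they are constant.

Before $t_{k_0}$ the observer stores $\mathcal V_k$ and outputs zero. The affine $d$-planes in $\mathbb R^n$ form a manifold of dimension $(d+1)(n-d)\le\nu$. The update (3) is continuous, because $H_k$ has constant rank on $V_k$ and $F_k$ has constant rank on $V_k\cap\ker H_k$.

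At $t_{k_0}$ the observer replaces $\mathcal V_{k_0}$ by its point of least norm. From there it runs a copy of the system, which takes $n\le\nu$ states. The error at $t_{k_0}^-$ lies in $V_{k_0}$, and $V_k\subseteq\ker H_k$ for all $k\ge k_0$. The error is therefore the tail of a solution with zero input and output, and it tends to zero. ∎

## 5. Lower Bounds from Singular Switching Times

### 5.1. The test system

Let $P_1:=\operatorname{diag}(2,4,\dots,2^n)$, and let $P_2$ have zero diagonal and all other entries equal to one. The system has the following six modes.

- Four *blind modes*: $\dot x=\pm P_ix+u$, $y=0$, for $i=1,2$.
- The *sensor mode*: $\dot x=0$, $y=\mathbf e_n^\top x$.
- The *constraint mode*: $\Pi\dot x=(I-\Pi)x$, $y=0$, where $\Pi:=\operatorname{diag}(1,\dots,1,0)$.

The constraint mode is regular and maps $x$ to $\Pi x$. Omitting it gives the five-mode switched ODE. Let $GL^+(n)$ denote the real $n\times n$ matrices with positive determinant.

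**Lemma 9.** *For every $g_0\in GL^+(n)$ there are a finite sequence of blind modes and durations $\tau(g)$, all greater than one and continuous in $g$ near $g_0$, whose transition matrix is $g$.*

**Proof.** The matrix $\mathbf e_i\mathbf e_j^\top$ is an eigenvector of $[P_1,\cdot\,]$ with eigenvalue $2^i-2^j$. For $i\ne j$ these eigenvalues are pairwise distinct. Applying polynomials in $[P_1,\cdot\,]$ to $P_2$ therefore produces every $\mathbf e_i\mathbf e_j^\top$ with $i\neq j$. These matrices generate the traceless matrices, and $\operatorname{tr}P_1\ne0$. So $P_1$ and $P_2$ generate the full matrix Lie algebra.

By the theorems of Chow and Krener (Jurdjevic, 1997), products of matrices $e^{tP_i}$ with $t\in\mathbb R$ exhaust $GL^+(n)$. In addition, some such product, as a function of its times, has rank $n^2$ at some point. Multiplying by a fixed product moves the value at this point to $g_0$, and the implicit function theorem gives a continuous local right inverse. Finally, write each factor as $e^{tP_i}=e^{-TP_i}e^{(T+t)P_i}$ with $T$ large. ∎

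Two further operations are available.

- *Translation by $v$.* Run $-P_1$ for one time unit with $u=0$, and then $P_1$ for one time unit with $u=(e^{P_1}-I)^{-1}P_1v$.
- *Measurement of $\ell x$* for a row $\ell\ne0$, leaving $x$ unchanged. Apply some $g\in GL^+(n)$ with last row $\ell$, then the sensor mode for one time unit, then $g^{-1}$. For $\ell=\mathbf e_n^\top+h$ with $h\mathbf e_n=0$ we take $g=I+\mathbf e_nh$. The mode sequence is then fixed and the durations are continuous for small $h$.

### 5.2. What the memory must distinguish

For the rest of this section, fix a continuous online observer that converges for all detectable signals with $\tau_k\ge1$.

**Lemma 10.** *If two histories with the same mode sequence produce the same memory, then one of their sets $\mathcal V,\mathcal V'$ of compatible states contains the other.*

**Proof.** Let $V,V'$ be the directions, and suppose that neither set contains the other. Then the affine subspace $\mathcal V-\mathcal V'$ is contained in neither $V$ nor $V'$, and hence not in their union. Choose $x\in\mathcal V$ and $x'\in\mathcal V'$ with $d:=x-x'\notin V\cup V'$.

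Continue both histories in the same way, with $u=0$. First measure $n-1$ rows whose common kernel is $\mathbb Rd$. Then alternate forever between $P_1$ for two time units and $-P_1$ for one.

Both resulting signals are detectable. Indeed, at the end of the given history a solution with zero input and output lies in $V\cap\mathbb Rd=\{0\}$, or in $V'\cap\mathbb Rd=\{0\}$, respectively.

The runs through $x$ and $x'$ produce the same data during the continuation. They therefore receive the same estimates at corresponding times. After $j$ alternations their states differ by $e^{jP_1}d$, which is unbounded. The observer cannot converge for both. ∎

### 5.3. Chains of singular times

Lemma 10 requires the memory to identify only one subspace at a time. Continuity adds much more. Close to a singular duration, the memory must also approximately identify the subspace that belongs to the singular duration itself. This effect accumulates along a chain of singularities.

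Say that $s\in[0,\delta]^L$ has *level* $j\in\{0,\dots,L\}$ if $s_1,\dots,s_j>0$ and $s_{j+1}=\dots=s_L=0$. The next lemma is proved in Appendix A.

**Lemma 11.** *Let $f(s,\eta)$ take values in a metric space $M$. Assume that $f$ is defined and continuous for all $s\in[0,\delta]^L$ that have a level and all $\eta=(\eta_0,\dots,\eta_L)$ with $\eta_j\in[-\delta,\delta]^{d_j}$. Suppose that for each fixed $s$ of level $j$, the value $f(s,\eta)$ determines $\eta_j$. Then $\dim M\ge d_0+\dots+d_L$.*

**Proof of the lower bound in Theorem 5(a).** Put $r:=n-1$ and $L:=2r$. The parameters are:

- $\eta_0=v\in\mathbb R^n$;
- for $1\le j\le r$, the $n-j$ free entries $\eta_j$ of the column $c_j=\mathbf e_j+\sum_{j<i\le n}c_{ij}\mathbf e_i$;
- for $1\le j\le r$, the vector $\eta_{r+j}$ formed by a number $b_j$ and the $r-j$ free entries of the row $a_j=\mathbf e_j^\top+\sum_{j<i\le r}a_{ji}\mathbf e_i^\top$.

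Their total number is

$$
n+\frac{n(n-1)}2+\frac{n(n-1)}2=n^2.
$$

The matrix $C:=[c_1,\dots,c_r,\mathbf e_n]$ is unit lower triangular. The last row $\ell$ of $C^{-1}$ satisfies $\ell c_j=0$ for all $j$, and $\ell\mathbf e_n=1$. We build a history in two stages.

*Stage 1.* Apply the constraint mode. For $j=1,\dots,r$, rotate the $(\mathbf e_j,\mathbf e_n)$-plane by the angle $\arccos s_j$ and apply the constraint mode again. Up to this point the initial state has been multiplied by $\operatorname{diag}(s_1,\dots,s_r,0)$. Now apply $C$ and translate by $v$. The compatible states form the set

$$
v+\operatorname{span}\{s_1c_1,\dots,s_rc_r\},
$$

on which $\ell x=\ell v$.

*Stage 2.* For $j=1,\dots,r$, measure $(\ell+s_{r+j}a_j)x$, and let the result be $\ell v+s_{r+j}b_j$.

If $s$ has level $j\le r$, the measurements give no information, and

$$
\mathcal V=v+\operatorname{span}\{c_1,\dots,c_j\}. \tag{7}
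$$

If $s$ has level $r+j$ with $j\geq1$, then

$$
\mathcal V=\{x:\ \ell x=\ell v,\ \ a_ix=b_i\text{ for }1\le i\le j\}. \tag{8}
$$

These sets are nonempty, so all these histories do occur. For small parameters they share one mode sequence, and their durations, inputs and measured values are continuous in $(s,\eta)$. The final memory $f(s,\eta)$ is therefore continuous.

For fixed $s$ the dimension of $\mathcal V$ does not depend on $\eta$. By Lemma 10, $f(s,\eta)$ then determines $\mathcal V$. It remains to recover from $\mathcal V$ the parameter that belongs to its level.

- At level $0$ we have $\mathcal V=\{v\}$.
- In (7) with $j\ge1$, the column $c_j$ is the only direction vector of $\mathcal V$ whose first $j$ entries are $0,\dots,0,1$.
- The projection of (8) onto the first $r$ coordinates is defined by the equations $a_ix=b_i$, $i\le j$, because $\ell\mathbf e_n=1$. Among the affine equations valid on this projection, $a_jx=b_j$ is the only one whose first $j$ coefficients are $0,\dots,0,1$.

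Lemma 11 shows that the order is at least $n^2$. ∎

**Proof of the lower bound in Theorem 5(b).** Replace Stage 1 by one measurement of $\ell x$ with result $b_0$, where $\ell=\mathbf e_n^\top+h$ and $h\mathbf e_n=0$. Let $\eta_0\in\mathbb R^n$ consist of $b_0$ and the free entries of $h$.

For $j=1,\dots,r$, measure $(\ell+s_ja_j)x$ with result $b_0+s_jb_j$. Let $\eta_j$ consist of $b_j$ and the free entries of $a_j$. The constraint mode is not used.

At level $0$ the set $\mathcal V$ is the hyperplane $\ell x=b_0$, which determines $\eta_0$. At level $j\ge1$ it is the set (8) with $b_0$ in place of $\ell v$, which determines $\eta_j$. Lemmas 10 and 11, with $L=r$, give the bound $n+n(n-1)/2=n(n+1)/2$. ∎

## 6. The Lower Bound under Uniform Observability

The signals of Section 5 eventually stop producing measurements, so a single loss of information is fatal. In Theorem 5(c) the state is observable again and again, and an observer may try to improve its estimate gradually. We must show that it loses information in every period, and at a uniform rate.

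The tool is the following relative of the waist inequalities of Gromov (2003) and Karasev (2013). It is proved in Appendix B. A *flat* is an affine subspace.

**Lemma 12.** *For integers $1\le\nu\le D$ and $K\ge1$ there is $\varepsilon_0>0$ with the following property. Every continuous map from $[-1,1]^D$ to a metric space of dimension less than $\nu$ has a fibre that is not contained in the open $\varepsilon_0$-neighbourhood of any union of $K$ flats of codimension at least $\nu$.*

The constant $\varepsilon_0$ depends neither on the map nor on its target. This allows us to fix the class of signals before the observer is chosen.

### 6.1. The class of signals

Let $q:=\lceil (n+1)/2\rceil$. Then $2\le q\le n$ and $q(n+1-q)=\nu$. Take $\varepsilon_0$ from Lemma 12 with $D=(n-1)q$ and $K=2^q$, and put $\varepsilon:=\varepsilon_0/(3\sqrt q)$.

Choose $\Theta_0\in GL^+(n)$ with positive entries such that $(\Theta_0,\mathbf e_n^\top)$ is observable. This is possible because observability is generic. There is an open neighbourhood $\mathcal U$ of $\Theta_0$ such that the rows

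$$
\mathbf e_n^\top,\quad \mathbf e_n^\top\Theta_1,\quad\dots,\quad \mathbf e_n^\top\Theta_{n-1}\cdots\Theta_1 \tag{9}
$$

are independent whenever all $\Theta_i\in\mathcal U$. One period consists of three parts.

*Part 1* is the blind sequence given by Lemma 9 for $\Theta_0$. Its durations range over a compact box around $\tau(\Theta_0)$ whose transition matrices lie in $\mathcal U$. Choose $\varrho,\theta,\bar\theta>0$ so that every $\Theta$ with $\|\Theta-\Theta_0\|\le\varrho$ has $\tau(\Theta)$ in this box, all entries at least $\theta$, and norm at most $\bar\theta$. Put

$$
c:=\frac{\varrho\,\varepsilon}{n\sqrt q\,(1+\bar\theta/\theta)},\qquad \Lambda:=\frac2c .
$$

*Part 2* is the blind sequence given by Lemma 9 for $\Lambda I$. Its durations range over a compact box around $\tau(\Lambda I)$, so small that the transition matrix of Parts 1 and 2 together always lies in $\Lambda\mathcal U$.

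*Part 3* is the sensor mode, with a duration in $[1,2]$.

Both boxes are taken with all durations at least one. The durations may be chosen independently in different periods. By (9), any $n$ consecutive measurements determine the state, and each of the first $n$ measurements lowers $\dim V_k$ by one. The class is therefore nonsingular. Its members also satisfy the uniform interval-detectability assumption of Tanwani and Trenn (2019).

### 6.2. A diverging run

**Proof of the lower bound in Theorem 5(c).** Fix a continuous online observer of order less than $\nu$, and let $u=0$. For each $j\ge0$ we construct $q$ runs over the first $j$ periods with the following properties.

1. They end with the same memory.
2. Their final states $x^1,\dots,x^q$ have nonnegative entries, and the least singular value of $X:=[x^1,\dots,x^q]$ is at least $2^j$.
3. If $j\ge1$, each of them ends with an estimation error of at least $2^j$.

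Moreover, all runs of stage $j+1$ will extend one and the same run of stage $j$. These selected runs are nested, and their union is the required infinite run.

For $j=0$ take the initial states $\mathbf e_1,\dots,\mathbf e_q$. Now suppose that stage $j$ has been constructed.

*Step 1: a cube of continuations.* Let $J:=[\mathbf e_1,\dots,\mathbf e_{n-1}]$ and $\beta:=2^j\varrho/n$. For $Y=[Y_1,\dots,Y_q]\in[-1,1]^{(n-1)\times q}$ put

$$
\Theta(Y):=\Theta_0+\beta JYX^+ ,
$$

where $X^+$ is the pseudoinverse. Since $\|Y\|\le n$ and $\|X^+\|\le2^{-j}$, we have $\|\Theta(Y)-\Theta_0\|\le\varrho$. Use the durations $\tau(\Theta(Y))$ in Part 1, $\tau(\Lambda I)$ in Part 2, and $1$ in Part 3. Run $i$ then ends the period in the state

$$
\Lambda\Theta(Y)x^i=\Lambda(\Theta_0x^i+\beta JY_i). \tag{10}
$$

Part 1 is blind, so the memory $f(Y)$ at its end does not depend on $i$. It is continuous in $Y$. The value measured in Part 3 is the last entry of (10), which does not depend on $Y$.

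Consequently the memory and the estimate $\hat x$ at the end of the period depend only on $m=f(Y)$ and on $i$. By (10), the final error is at least

$$
\Lambda\beta\,|Y_i-\zeta(m,i)|,\qquad \zeta(m,i):=\beta^{-1}J^\top(\Lambda^{-1}\hat x-\Theta_0x^i). \tag{11}
$$

*Step 2: a wide set that the observer cannot resolve.* Define

$$
S(m,i):=\{Y_i:\ f(Y)=m,\ |Y_i-\zeta(m,i)|\ge\varepsilon\}\subseteq\mathbb R^{n-1}.
$$

Suppose that every $S(m,i)$ lies within $2\varepsilon$ of a flat of dimension $q-2$. On the fibre over $m$, each column $Y_i$ is then within $2\varepsilon$ of that flat or of the point $\zeta(m,i)$. The fibre thus lies within $2\varepsilon\sqrt q<\varepsilon_0$ of a union of $2^q$ product flats. Their codimension is at least

$$
q(n-1)-q(q-2)=\nu .
$$

This contradicts Lemma 12. We can therefore fix $m$ and $i$ such that $S:=S(m,i)$ is not within $2\varepsilon$ of any flat of dimension $q-2$.

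Choose $\omega^1,\dots,\omega^q\in S$ spanning a simplex whose $(q-1)$-volume is at least half the supremum over all such choices. This supremum is positive. Each vertex has distance at least $\varepsilon$ from the affine hull of the others, since otherwise replacing it by a suitable point of $S$ would more than double the volume. It follows that

$$
\Big|\sum_l\lambda_l\omega^l\Big|\ge\varepsilon\max_l|\lambda_l|\qquad\text{whenever }\sum_l\lambda_l=0. \tag{12}
$$

Pick $Y^l\in f^{-1}(m)$ with $i$-th column $\omega^l$. The runs of stage $j+1$ are the extensions of run $i$ by $Y^1,\dots,Y^q$. They satisfy Property 1. Property 3 follows from (11), because $\Lambda\beta\varepsilon\ge2^j\Lambda c=2^{j+1}$.

*Step 3: independence of the new states.* The new states are $\Lambda w^l$, where $w^l:=\Theta(Y^l)x^i$. The vectors $w^l$ are nonnegative and satisfy $|w^l|\le\bar\theta|x^i|$. They have a common last entry, which is at least $\theta|x^i|$.

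For $\lambda\in\mathbb R^q$ put $w:=\sum_l\lambda_lw^l$ and $\alpha:=\sum_l\lambda_l$. The last entry of $w$ gives $|w|\ge|\alpha|\theta|x^i|$. Hence $|\alpha w^l|\le(\bar\theta/\theta)|w|$ for all $l$.

Let $l_0$ maximize $|\lambda_l|$, and take $l_1\ne l_0$. The vector $w-\alpha w^{l_1}$ is a combination of the $w^l$ whose coefficients sum to zero, and its $l_0$-th coefficient is $\lambda_{l_0}$. By (10) and (12),

$$
(1+\bar\theta/\theta)\,|w|\ \ge\ |w-\alpha w^{l_1}|\ \ge\ \beta\varepsilon|\lambda|/\sqrt q .
$$

The least singular value of $\Lambda[w^1,\dots,w^q]$ is therefore at least $2^j\Lambda c=2^{j+1}$. This proves Property 2 and completes the proof of Theorem 5. ∎

**Remark 13.** For $n\ge3$ we have $\nu>n$. So timing jitter alone can rule out every continuous online observer of the size of the plant. This is consistent with Tanwani and Trenn (2019), since matrices computed from a switching signal known in advance need not be stored as states.

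## 7. Conclusion

With exact measurements, detectability of a switching signal is necessary and sufficient for state estimation, and one continuous online observer serves all detectable signals. In the worst case its order is $n^2+O(n)$ for switched DAEs and $n^2/2+O(n)$ for switched ODEs. For nonsingular classes the worst-case order is exactly $\lfloor(n+1)^2/4\rfloor$, even under uniform observability.

The observers of Section 4 establish these orders, and no robustness to noise is claimed for them. The lower bounds apply in particular to robust observers that converge on exact data. Two questions remain open. One is the linear term in Theorem 5(a) and (b). The other concerns bounded, uniformly detectable classes that contain singular times, where the worst-case order lies between $\lfloor(n+1)^2/4\rfloor$ and the order $n(n+3)/2$ of the Kalman filter.

## Appendix A. Proof of Lemma 11

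We show by induction on $j$ that there are a vector $s$ of level $j$ and a box $Q_j$ of dimension $d_0+\dots+d_j$ such that

$$
(\eta_0,\dots,\eta_j)\mapsto f\big(s,(\eta_0,\dots,\eta_j,0,\dots,0)\big)
$$

maps opposite faces of $Q_j$ to disjoint sets. For $j=0$ the map is injective, so the claim holds.

Assume the claim for some $j<L$. The images of opposite faces of $Q_j$ are compact, so they have positive distance. For small $\delta'>0$ put $s_{j+1}:=\delta'$ and $Q_{j+1}:=Q_j\times[-\delta',\delta']^{d_{j+1}}$. By uniform continuity, the pairs of faces inherited from $Q_j$ still have disjoint images. The new pairs have disjoint images because $f$ now determines $\eta_{j+1}$.

Cover the image of $Q_L$ by finitely many open sets, none of which meets the images of two opposite faces. Refine this cover so that no point lies in more than $\dim M+1$ sets, and pull it back to $Q_L$. Lebesgue's covering theorem gives $\dim M\ge\dim Q_L$. ∎

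## Appendix B. Proof of Lemma 12

If all fibres were thin, we could construct a self-map of the cube without a fixed point. The choice of points by averaging over a nerve is in the spirit of Gromov (2010) and Karasev (2012).

Let $Q:=[-1,1]^D$ and $N:=\nu-1$. Let $Z_0,\dots,Z_N$ be independent and uniformly distributed in $Q$. The letter $C$ denotes constants that depend only on $D$.

*Step 1: a random simplex rarely meets a thin set.* Let $W$ be the open $\varepsilon_0$-neighbourhood of a union of $K$ flats of codimension at least $\nu$, where $\varepsilon_0\le1$. We claim that

$$
\Pr\big(\operatorname{conv}\{Z_0,\dots,Z_N\}\cap W\ne\emptyset\big)\le CK\varepsilon_0. \tag{13}
$$

The simplex of convex weights has an $\varepsilon_0$-net, in the $\ell^1$-norm, with at most $C\varepsilon_0^{-N}$ elements. If the hull meets $W$, then for some weight $\lambda$ in the net, $\sum_i\lambda_iZ_i$ is within $(1+\sqrt D)\varepsilon_0$ of one of the flats.

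Fix the weight and the flat. Some $\lambda_i$ is at least $1/(N+1)$. Conditionally on the other points, $Z_i$ must lie within $C\varepsilon_0$ of a flat of codimension at least $\nu$. This has probability at most $C\varepsilon_0^{\nu}$. Summing over weights and flats proves (13).

For a set $\alpha$ with at most $N+1$ elements, consider the pairs that consist of a chain $\alpha_0\subsetneq\dots\subsetneq\alpha_j=\alpha$ and an element of $\alpha_0$. Let $R>1$ exceed the number of such pairs; it can be chosen to depend only on $N$. Fix $\varepsilon_0$ so small that the right side of (13) is less than $R^{-N-1}$.

*Step 2: a cover by thin sets.* Let $f:Q\to M$ be continuous with $\dim M\le N$. Suppose that every fibre $f^{-1}(m)$ lies in a set $W_m$ as in Step 1. The sets $f(Q)\setminus f(Q\setminus W_m)$ form an open cover of the compact space $f(Q)$.

Take a finite open refinement in which no point lies in more than $N+1$ sets, and compose a subordinate partition of unity with $f$. This gives finitely many continuous functions $\varphi_\iota:Q\to[0,1]$ with sum one. At most $N+1$ of them are positive at any point. Each $\varphi_\iota$ is positive only inside one of the thin sets, which we call $W_\iota$.

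*Step 3: choice of points.* For $j\le N$ and $p_0,\dots,p_j\in Q$ put

$$
\pi_\iota(p_0,\dots,p_j):=\Pr\big(\operatorname{conv}\{p_0,\dots,p_j,Z_{j+1},\dots,Z_N\}\cap W_\iota\ne\emptyset\big).
$$

The mean of this function over $p_j\in Q$ is $\pi_\iota(p_0,\dots,p_{j-1})$. For $j=0$ the mean is less than $R^{-N-1}$, by Step 1.

We choose a point $p_\alpha\in Q$ for every nonempty set $\alpha$ of at most $N+1$ indices, such that

$$
\pi_\iota(p_{\alpha_0},\dots,p_{\alpha_j})<R^{\,j-N}\qquad\text{whenever }\iota\in\alpha_0\subsetneq\dots\subsetneq\alpha_j. \tag{14}
$$

This is done by induction on $|\alpha|$. When $p_\alpha$ is to be chosen, fewer than $R$ conditions have $\alpha_j=\alpha$. By Markov's inequality and the induction hypothesis, each of them fails on a set of probability less than $1/R$. So a suitable point exists.

*Step 4: a fixed point.* For $z\in Q$ and $t\in[0,1]$ let $\alpha(z,t):=\{\iota:\varphi_\iota(z)>t\}$, and define

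$$
g(z):=\int_0^1|\alpha(z,t)|\;p_{\alpha(z,t)}\,dt ,
$$

where the integrand is zero if $\alpha(z,t)$ is empty. The coefficient of $p_\alpha$ in $g(z)$ is

$$
|\alpha|\,\max\Big\{0,\ \min_{\iota\in\alpha}\varphi_\iota(z)-\max_{\iota\notin\alpha}\varphi_\iota(z)\Big\},
$$

with an empty maximum read as zero. These coefficients are continuous in $z$, and their sum is $\sum_\iota\varphi_\iota(z)=1$. Thus $g$ maps $Q$ continuously into itself. By Brouwer's theorem it has a fixed point $z$.

The sets with a positive coefficient at $z$ form a chain $\alpha_0\subsetneq\dots\subsetneq\alpha_j$ with $j\le N$. For $\iota\in\alpha_0$ we have $\varphi_\iota(z)>0$, and so

$$
z=g(z)\in\operatorname{conv}\{p_{\alpha_0},\dots,p_{\alpha_j}\}\cap W_\iota .
$$

Hence $\pi_\iota(p_{\alpha_0},\dots,p_{\alpha_j})=1$, which contradicts (14). ∎
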